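# Multitask Learning of Shared Representations with Sparse or Low-Rank Fine-Tuning, without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for related tasks are often built from a shared representation and a small task-specific update, called an adapter. We study the linear version of this approach: each of $T$ regression parameters is an element of an unknown $r$-dimensional subspace plus a sparse, group-sparse or low-rank adapter. The existing polynomial-time guarantee covers only sparse adapters. It also needs a warm start, an incoherent subspace, adapters with little overlap, and diverse tasks. We give a polynomial-time method, PARE, that needs none of these conditions. With $n$ samples per task in dimension $D$, it abstains on $\tilde O(rD/n)$ tasks. On the rest, its average squared error is $\tilde O(\sigma^2rD/(nT)+\sigma^2r^2sw/n)$, where $\sigma^2$ is the noise level and $sw$ bounds the number of parameters of an adapter. The number of abstentions and the first term are optimal up to logarithmic factors for every $r$. So is the second term when $r$ is polylogarithmic. Under task diversity alone, we also learn every task and transfer to new ones.

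## 1 Introduction

A system that serves many users or domains rarely has enough data to fit a separate model for each. Two remedies are common. One is to learn a low-dimensional representation shared by all tasks [12, 30]. The other is to adapt a common model by an update with few parameters, such as a sparse vector or a low-rank matrix [18]. The first captures what tasks have in common, and the second captures what is particular to each.

Pal et al. [26] combined the two in a linear model where each parameter is a point of a shared subspace plus a sparse vector. Their main theorem shows that alternating minimization learns this model under four conditions:

1. The algorithm starts close to the true subspace.
2. The subspace is *incoherent*, meaning far from the coordinate axes.
3. Each coordinate is fine-tuned by only a small fraction of the tasks.
4. The tasks are *diverse*, meaning that every direction of the subspace is used by many of them.

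The last three conditions make the shared and task-specific parts identifiable. But prediction depends only on their sum, and the conditions exclude ordinary situations. A few features may dominate the representation, or many tasks may fine-tune the same features. This leaves a basic question open:

> *Can a shared representation with fine-tuning be learned in polynomial time, from scratch and with nearly optimal sample size, when nothing else is assumed about the parameters?*

The obstacle is cancellation. Without incoherence, the two parts of a parameter can be arbitrarily larger than their sum. The same is true of the two parts of an estimation error. This invalidates the usual analyses of convex relaxations and alternating methods.

We answer the question positively, up to logarithmic factors and a factor $r^2$ in the cost of the adapters. Our method, **p**eel, **a**nchor and **re**fine (PARE), never tries to identify the two parts. It treats sparse, group-sparse and low-rank adapters in the same way. Table 1 summarizes the comparison.

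**Table 1.** Sample sizes for reaching any fixed small relative error when the noise is small. Constants, logarithmic factors, and incoherence and conditioning parameters are omitted. For $s$-sparse adapters, $w=2$.

| Method | Adapters | Samples per task | Total samples | Further conditions | Tasks learned |
|---|---|---|---|---|---|
| Pal et al. [26] | sparse | $\max\{s,r^3\}$ | $r^4sD$ | 1–4 | all |
| PARE (Theorem 1) | sparse, group, low-rank | $r^2sw$ | $rD$ | none | 99% |
| PARE (Theorem 2) | sparse, group, low-rank | $r^2sw$ | $r^2D$ | 4 | all |
| Lower bound (Theorem 3) | sparse, group, low-rank | $sw$ | $rD$ | none | 99% |

### 1.1 Contributions

- We prove a global guarantee for PARE that depends on the size of the parameters only logarithmically. It involves no incoherence parameter and no condition number. For sparse adapters, the total sample size required drops from $r^4sD$ to $rD$.
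- Under task diversity alone, we bound the error of every task, including a new one.
- We prove lower bounds that match the global guarantee up to logarithmic factors when $r$ is polylogarithmic. For larger $r$, the cost of the adapters remains open within a factor $r^2$. In that range our per-task requirement $r^2s$ can exceed that of [26].

### 1.2 Related Works

**Shared representations.** The model without adapters is well studied [9, 12, 29, 30], and first-order methods now reach near-optimal rates [10]. These results assume task diversity, which governs how well the subspace itself can be estimated [4]. We estimate only the task parameters.

**Structured heterogeneity.** When all tasks have the same shared part and the adapters are sparse, efficient methods are known for regression [20, 23, 33] and for discrete distributions [19]. In [19, 20, 33], a counting argument isolates a few poorly aligned coordinates, which are fitted task by task. We also leave a few directions to each task, although we find them differently. Block et al. [2] analyze a single shared matrix with low-rank adapters. The closest work to ours is [26].

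**Low-rank plus sparse recovery.** Classical guarantees assume incoherence [5, 6, 25, 28] or pay for a bound on the entries of the low-rank part [1]. They do not cover low-rank adapters.

**Algorithmic tools.** Our proof combines several known ideas:

- alternating between two kinds of approximate projection [17];
- covering half of the columns of a matrix by a random subset, and recursing [3, 7, 27];
- bounding leverage scores by exchangeability [8];
- removing high-leverage points with a volume potential [14];
- leverage score sampling [11].

Setting aside a few coordinates, rows or columns has also been used for ill-conditioned sparse regression [21] and matrix completion [22]. The main new step is Lemma 1, an approximate projection onto our model that needs no incoherence and applies to matrix rank as well as sparsity.

### 1.3 Notations

We write $[T]=\{1,\dots,T\}$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_*$ is the nuclear norm. For a family $\Theta=(\theta_j)_{j\in A}$, we put $\|\Theta\|^2=\sum_j\|\theta_j\|^2$, and $[\Theta]$ is the matrix whose columns are the vectorized $\theta_j$. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

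The constants $C,c>0$ may change from line to line and depend only on the sub-Gaussian constant $\kappa$ below. The notation $\tilde O$ hides powers of the logarithm $\lambda$ in (2). We count singular value decompositions and projections onto semidefinite-representable sets as exact polynomial-time operations.

## 2 Problem Setup

Let $\mathbb M$ be the space of block-diagonal matrices with blocks of given sizes $p_k\times q_k$. Its dimension is $D=\sum_kp_kq_k$, and its *width* is $w=\max_k(p_k+q_k)$.

Task $j\in[T]$ has a parameter $\theta_j\in\mathbb M$ with $\|\theta_j\|\le B$. It provides $n$ i.i.d. samples
$$y=\langle X,\theta_j\rangle+\xi,$$
independently of the other tasks. The covariate $X\in\mathbb M$ is isotropic and sub-Gaussian: $\mathbb E\langle X,M\rangle^2=\|M\|^2$ and $\|\langle X,M\rangle\|_{\psi_2}\le\kappa\|M\|$ for all $M\in\mathbb M$. The noise $\xi$ is centered and independent of $X$, with $\mathbb E\xi^2\le\sigma^2$ and $\|\xi\|_{\psi_2}\le\kappa\sigma$. These distributions may differ across tasks.

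Both $\sigma$ and $B$ are only upper bounds, so we assume $0<\sigma\le B$. For noiseless data, $\sigma$ can be any target accuracy.

**Model of heterogeneity.** Let $\mathcal C(r,s)$ consist of the families $(\theta_j)$ that can be written as
$$\theta_j=L_j+S_j,\qquad L_j,S_j\in\mathbb M,\qquad \dim\operatorname{span}\{L_j\}\le r,\qquad \operatorname{rank}S_j\le s. \tag{1}$$
We assume that $(\theta_j)_{j\in[T]}\in\mathcal C(r,s)$, where $1\le r\le\min\{T,D\}$ and $s\ge1$. The decomposition need not be unique, and $L_j$ and $S_j$ need not be bounded. The choice of blocks determines the type of adapter.

- With $1\times1$ blocks, $S_j$ is an $s$-sparse vector. This is the model of [26].
- With $p\times1$ blocks, $S_j$ is supported on $s$ groups of coordinates.
- With one $p\times q$ block, $S_j$ is a rank-$s$ update. With several such blocks, each task divides a rank budget $s$ among them as it likes.

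The learner knows $r,s,B,\sigma,\kappa$ and a failure probability $\delta\in(0,1)$. For a sufficiently large constant $C_0$, we set
$$\lambda=\left\lceil C_0\log\frac{2nTDB}{\sigma\delta}\right\rceil. \tag{2}$$

Without diversity, a few tasks may use a direction that is too rare to be learned. We therefore allow the learner to *abstain* on some tasks, and we bound their number. Theorem 3 shows that this is unavoidable.

## 3 Algorithm

Given an estimate $\widehat\theta$ of a parameter $\theta$ and a fresh batch of $N$ samples, one gradient step gives the *proxy*
$$Y=\widehat\theta+\frac1N\sum_{i=1}^N\big(y_i-\langle X_i,\widehat\theta\rangle\big)X_i=\theta+W. \tag{3}$$
The error $W$ is centered, and each of its coordinates has size about $(\|\widehat\theta-\theta\|+\sigma)/\sqrt N$. When $N\ll D$, a single proxy is much worse than $\widehat\theta$. PARE makes progress by denoising the proxies of many tasks together.

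### 3.1 The PARE Method

**Peeling.** The basic routine removes the directions on which a short list of matrices concentrates. Its inputs are $Z_1,\dots,Z_m\in\mathbb M$, a ridge parameter $\gamma>0$ and a level $\tau\ge1$. For a block-diagonal orthogonal projection $P$, define
$$\Phi_Pc=\sum_{i=1}^mc_iPZ_i,\qquad G_P=\gamma^2I_m+\Phi_P^*\Phi_P,\qquad M_P=\sum_{i=1}^mE_iE_i^\top, \tag{4}$$
where $E_i\in\mathbb M$ is the image of the $i$-th standard basis vector under $\Phi_PG_P^{-1/2}$.

The routine $\mathrm{Peel}$ starts from $P=I$. While $M_P$ has an eigenvalue above $1/\tau$, it takes a corresponding unit eigenvector $u$ supported on one block and replaces $P$ by $P-uu^\top$. It then returns $P$. The vector $u$ is chosen by a fixed rule that depends only on $M_P$.

**Anchoring.** Algorithm 1 replaces arbitrary estimates by nearby ones of the form (1). It expresses each estimate through a few random *anchor* tasks, except on the peeled directions, where the estimate is left unchanged.

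> **Algorithm 1: Prune**
>
> **Input:** estimates $(\widehat\theta_j)_{j\in A}$ and a bound $F$ on their total squared error.
>
> Set $A'=A$. While $A'\neq\emptyset$:
> 1. Set $\gamma^2=48F/|A'|$, and draw $48r$ anchors independently and uniformly from $A'$.
> 2. For each $j\in A'$, apply Peel to $\widehat\theta_j$ and the anchors' estimates, with ridge $\gamma$ and level $48s$. Call the result $P_j$.
> 3. Let $v_j$ minimize $\|P_j(\widehat\theta_j-v)\|$ over the span of the anchors' estimates. Call $j$ *covered* if the minimum is at most $\gamma$.
> 4. If fewer than half of the tasks in $A'$ are covered, return to step 1. Abort after $\lambda$ consecutive failures.
> 5. For each covered $j$, output $\widetilde\theta_j=v_j+(I-P_j)(\widehat\theta_j-v_j)$ and remove $j$ from $A'$.

**Refining.** Algorithm 2 alternates pruning with a convex correction. It receives proxies $Y_j=\theta_j+W_j$ for $j\in A$, and numbers $a,b$ such that
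$$\max_{j\in A}\|W_j\|_{\rm op}\le a,\qquad \|[W]\|_{\rm op}\le b. \tag{5}$$
Set
$$\rho=49r\lambda,\qquad t=2400rs\lambda,\qquad \bar t=\rho\lambda t,\qquad F_*=3400\lambda\big(\rho b^2+\bar t|A|a^2\big),$$
and define the convex set
$$\mathcal B(F)=\Big\{L+S:\ \|[L]\|_*\le16\sqrt{\rho\lambda F},\ \ \sum_{j\in A}\|S_j\|_*\le24\sqrt{\bar t|A|\lambda F}\Big\}\subseteq\mathbb M^A.$$

> **Algorithm 2: Denoise**
>
> Set $\widehat\Theta=0$ and $F=|A|B^2$. While $F>2F_*$:
> 1. Compute $\widetilde\Theta=\mathrm{Prune}(\widehat\Theta,F)$.
> 2. Let $\widehat Q$ be the Euclidean projection of $Y-\widetilde\Theta$ onto $\mathcal B(F)$.
> 3. Let $\widehat\theta_j$ be the projection of $\widetilde\theta_j+\widehat Q_j$ onto the ball of radius $B$.
> 4. Replace $F$ by $\sqrt{FF_*}$.
>
> **Output:** $\widehat\Theta$.

**The full method.** Split the samples of each task into $\lambda^2$ batches of size $N=\lfloor n/\lambda^2\rfloor$. The routine $\mathrm{Improve}(A,\nu)$ forms the proxies (3) of the tasks in $A$ from fresh batches. It then runs Denoise with
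$$a^2=C_1\nu^2w\lambda/N,\qquad b^2=C_1\nu^2(|A|+\lambda^2D)/N.$$
Put $T_0=C_2\lambda^4rD/N$. The constant $C_1$, and then $C_2$, are chosen sufficiently large.

> **Algorithm 3: PARE**
>
> Set $\mathcal K=[T]$, $\nu=B$, and $\widehat\theta_j=0$ for all $j$. While $\nu>20\sigma$:
> 1. Set $A=\mathcal K$.
> 2. While $|A|>T_0$, and at most $\lfloor\log_2T\rfloor+1$ times, compute candidates by $\mathrm{Improve}(A,\nu)$. If the candidate for task $j$ has mean squared residual at most $\nu^2/16$ on another fresh batch, make it the new $\widehat\theta_j$ and remove $j$ from $A$.
> 3. Abstain on the tasks left in $A$, remove them from $\mathcal K$, and halve $\nu$.
>
> Finally, replace $(\widehat\theta_j)_{j\in\mathcal K}$ by the output of $\mathrm{Improve}(\mathcal K,20\sigma)$.

**Transfer to new tasks.** The learned estimates can serve as anchors for a new task. We peel a random set of them once, which makes their span nearly orthogonal to all low-rank matrices. Alternating projections, as in [25], then fit the new task. Appendix D gives the procedure.

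### 3.2 Error Bounds

**Theorem 1.** *Suppose $n\ge C\lambda^7r^2sw$. PARE runs in time polynomial in $n$, $T$ and $D$. With probability at least $1-\delta$, it abstains on at most $C\lambda^7rD/n$ tasks, and*
$$\frac1T\sum_{j\in\mathcal K}\|\widehat\theta_j-\theta_j\|^2\le\varepsilon^2:=C\lambda^7\sigma^2\left(\frac{rD}{nT}+\frac{r^2sw}{n}\right). \tag{6}$$

The first term in (6) is the cost of the representation, which is spread over all $nT$ samples. The second is the cost of one adapter. For rank-$s$ updates of $p\times p$ matrices and bounded $r$, each task needs $\tilde O(sp)$ samples, whereas learning it alone takes order $p^2$.

The bound on the number of abstentions grows only polylogarithmically with $T$. PARE also treats tasks symmetrically. So if tasks are drawn i.i.d. from any distribution satisfying (1) with a fixed subspace, a given task is abstained on with probability at most $\delta+\tilde O(rD/(nT))$.

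Now consider a target task $\theta_0=L_0+S_0$, with $\operatorname{rank}S_0\le s$ and $\|\theta_0\|\le B$, that has $n$ samples of its own. For $\mu\ge1$, we call the tasks *$\mu$-diverse* if some choice of decompositions satisfies
$$\langle L_j,M\rangle^2\le\frac{\mu r}{T}\sum_{i=1}^T\langle L_i,M\rangle^2\qquad\text{for all }M\in\mathbb M\text{ and }0\le j\le T. \tag{7}$$
For the training tasks, (7) follows from the diversity part of Assumption A2 in [26]. It restricts neither the position of the subspace nor the condition number.

**Theorem 2.** *Suppose that (7) holds with known $\mu$, that $n\ge C\lambda^7\mu^2r^2sw$, and that $nT\ge C\lambda^7\mu r^2D$. A polynomial-time procedure returns $\widehat\theta_0$ such that, with probability at least $1-\delta$,*
$$\|\widehat\theta_0-\theta_0\|^2=\tilde O\left(\sigma^2\,\frac{\mu r^2D}{nT}+\sigma^2\,\frac{(\mu r^3+\mu^2r^2)sw}{n}\right).$$
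*If half of each task's samples are held out, the same bound holds for all $T$ training tasks simultaneously, with no abstentions.*

#### 3.2.1 Highlights of Theoretical Analysis

Two lemmas overcome the cancellation between the parts of (1). The first says that any estimate can be made structured at a small loss in accuracy.

**Lemma 1 (Pruning).** *Let $\Theta\in\mathcal C(r,s)$ be indexed by $A\subseteq[T]$. Suppose that $\|\widehat\Theta-\Theta\|^2\le F$, that $\|\widehat\theta_j\|\le B$ for all $j$, and that $\log(1+|A|B^2/F)\le\lambda$. With probability at least $1-\lambda4^{-\lambda}$, Prune returns $\widetilde\Theta$ with*
$$\Theta-\widetilde\Theta\in\mathcal C(\rho,t),\qquad\|\Theta-\widetilde\Theta\|\le8\sqrt{\lambda F}.$$

The adapters of $m$ tasks have a joint column space of dimension at most $ms$. After peeling at level $48s$, this space carries leverage at most $m/48$. The shared parts carry at most $r$ more, and the estimation errors carry little. Hence a typical task has small leverage, which means that it is well approximated by the others. The argument never needs to know which peeled directions belong to which part.

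The second lemma says that a small structured family has another decomposition in which both parts are small.

**Lemma 2 (Bounded decomposition).** *Every $Q\in\mathcal C(\rho,t)$ indexed by a subset of $[T]$ can be written as $Q=L'+S'$, where*
$$\operatorname{rank}[L']\le\rho,\qquad\operatorname{rank}S'_j\le\bar t,\qquad\|L'\|\le2\|Q\|,\qquad\|S'\|\le3\|Q\|.$$

This decomposition is never computed. It only shows that the error of the pruned estimate lies in $\mathcal B(F)$. Projecting onto that set improves the error bound from $F$ to $\sqrt{FF_*}$, and the next pruning step keeps the ranks from growing.

**Proposition 1 (Denoising).** *Let $\Theta\in\mathcal C(r,s)$ be indexed by $A\subseteq[T]$, with $\|\theta_j\|\le B$ for all $j$. Suppose that (5) holds and $\log(1+B^2/a^2)\le\lambda$. With probability at least $1-\lambda^24^{-\lambda}$, Denoise returns $\widehat\Theta$ with*
$$\|\widehat\Theta-\Theta\|^2\le2F_*\le C\big(\lambda^2rb^2+\lambda^4r^2s|A|a^2\big).$$

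Better estimates give less noisy proxies. Algorithm 3 uses this to halve the errors repeatedly until they reach the noise level.

## 4 Lower Bounds

The following bounds hold for all estimators, regardless of running time. They count inaccurate tasks, so abstaining on a small fraction of the tasks cannot evade parts (b) and (c).

**Theorem 3.** *Suppose that all blocks have the same size and that $s$ is at most the largest rank in $\mathbb M$. Let the covariates be standard Gaussian and the noise be $\mathcal N(0,\sigma^2)$. For every estimator and each statement below, there is $\Theta\in\mathcal C(r,s)$ with $\max_j\|\theta_j\|\le B$ for which the statement holds.*

*(a) If $n\le D/2$, the expected number of tasks with $\|\widehat\theta_j-\theta_j\|\ge B/2$ is at least $\frac16\min\{T,rD/(4n)\}$.*

*(b) If $n\le sw/4$, this expected number is at least $T/6$.*

*(c) If $n\ge sw$ and $nT\ge rD$, then in expectation at least $3T/4$ tasks satisfy*
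$$\|\widehat\theta_j-\theta_j\|^2\ge c\,\sigma^2\left(\frac{rD}{nT}+\frac{sw}{n}\right).$$

*Parts (a) and (b) also hold without noise.*

Part (a) matches the number of abstentions in Theorem 1, and part (c) matches the first term of (6). For polylogarithmic $r$, parts (b) and (c) also match the sample size per task and the second term. All of these comparisons are up to logarithmic factors.

## 5 Conclusion and Future Directions

A shared linear representation with sparse or low-rank fine-tuning can be learned efficiently even when its two parts cannot be told apart. For polylogarithmic $r$, this determines the sample size and the error up to logarithmic factors.

We do not know whether efficient methods must pay a power of $r$ in the cost of the adapters. Our logarithmic factors are not optimized, and we have not evaluated PARE numerically. Unknown covariate covariances and nonlinear representations are natural next steps.

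# Appendix

**Additional notations.** An event is *likely* if, given everything that precedes it, it fails with probability at most $CTDe^{-\lambda}$. Each proof uses at most $CT\lambda^2$ likely events. By (2), they all hold with probability at least $1-\delta$.

## A General Lemmas

**Lemma 3 (Matrix Chernoff inequality; [24, 31]).** *Let $H$ be a sum of independent positive semidefinite $d\times d$ matrices, each of operator norm at most $R$. If $\mathbb EH\succeq xI$, then*
$$\mathbb P\big(H\not\succeq\tfrac x2I\big)\le de^{-x/(8R)}.$$
*If $x\ge6\|\mathbb EH\|_{\rm op}$, then $\mathbb P(\|H\|_{\rm op}\ge x)\le d\,2^{-x/R}$.*

**Lemma 4 (Bernstein's inequality; [32]).** *Let $\bar\zeta$ be the average of $N$ independent centered variables with $\psi_1$-norm at most $K$. For $0\le x\le N$, we have $\mathbb P(|\bar\zeta|>CK\sqrt{x/N})\le2e^{-x}$.*

**Lemma 5 (Fresh batches).** *Fix estimates $\widehat\theta_j$ for $j\in A$, with errors $e_j=\widehat\theta_j-\theta_j$. Let $\nu\ge\sigma$ and $\nu\ge\max_j\|e_j\|$. Form the proxies (3) from fresh batches of size $N\ge C(w+\lambda)$. The following events are likely.*

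1. *$\|W_j\|_{\rm op}^2\le C\nu^2w\lambda/N$ for all $j$.*
2. *$\|\Pi_{\mathbb F}W_j\|^2\le C\nu^2\lambda\dim(\mathbb F)/N$ for all $j$, where $\mathbb F\subseteq\mathbb M$ is any fixed subspace.*
3. *$\|[W]\|_{\rm op}^2\le C\nu^2(|A|+\lambda^2D)/N$.*
4. *For all $j$, the mean squared residual of $\widehat\theta_j$ on its batch lies between $\frac12(\|e_j\|^2-\sigma^2)$ and $\frac32(\|e_j\|^2+\sigma^2)$.*

*Proof.* Fix $M\in\mathbb M$ with $\|M\|=1$. Then $\langle W_j,M\rangle$ is an average of $N$ independent copies of
$$(\xi-\langle X,e_j\rangle)\langle X,M\rangle+\langle e_j,M\rangle.$$
This variable is centered by isotropy. Its $\psi_1$-norm is at most $C\nu$, because the first term is a product of sub-Gaussian variables. So Lemma 4 applies, and $\mathbb E\langle W_j,M\rangle^2\le C\nu^2/N$.

For part 1, the operator norm of a block is at most twice the maximum of $|u^\top W_jv|$ over a product of two $1/4$-nets, which has at most $9^w$ points. Use Lemma 4 with $x=3w+\lambda$, and take a union bound over the nets, blocks and tasks.

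For part 2, use Lemma 4 with $x=\lambda$ on an orthonormal basis of $\mathbb F$.

For part 3, let $R=C\nu^2\lambda D/N$ be the bound from part 2 with $\mathbb F=\mathbb M$. Put
$$H=\sum_j\operatorname{vec}(W_j)\operatorname{vec}(W_j)^\top\mathbf 1\{\|W_j\|^2\le R\}.$$
Then $\|\mathbb EH\|_{\rm op}\le C\nu^2|A|/N$. Apply Lemma 3 with $x=6\|\mathbb EH\|_{\rm op}+2\lambda R$. By part 2, it is likely that $H=[W][W]^\top$.

For part 4, a squared residual has mean $\|e_j\|^2+\mathbb E\xi^2$ and $\psi_1$-norm at most $C(\|e_j\|^2+\sigma^2)$. By Lemma 4 with $x=\lambda$, the average deviates from its mean by at most $(\|e_j\|^2+\sigma^2)/2$. ∎

## B Analysis of the Denoiser

### B.1 Properties of Peeling

**Lemma 6.** *Let $\|Z_i\|\le B$ for all $i\in[m]$, and let $P$ be the output of Peel.*

1. *Peel takes at most $\tau m\log(1+B^2/\gamma^2)$ steps, and $\operatorname{rank}(I-P)$ equals the number of steps.*
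2. *The output does not depend on the order of the $Z_i$.*
3. *For all $c\in\mathbb R^m$, we have $\|\Phi_Pc\|_{\rm op}^2\le c^\top G_Pc/\tau$.*
4. *Suppose $Z_i=L_i+S_i+e_i$, where the $L_i$ span at most $r$ dimensions and $\operatorname{rank}S_i\le s$. The leverage scores $\ell_i=1-\gamma^2(G_P^{-1})_{ii}$ are nonnegative, and*
$$\sum_{i=1}^m\ell_i\le\frac{ms}{\tau}+r+\frac1{\gamma^2}\sum_{i=1}^m\|e_i\|^2.$$
5. *If $\ell_i\le1/2$, then $PZ_i$ is within distance $\gamma$ of $\operatorname{span}\{PZ_k:k\ne i\}$.*

*Proof.* **Part 1.** At every step, $M_P$ is block-diagonal and its range lies in that of $P$. So $u$ can be chosen in one block, $Pu=u$, and $P-uu^\top$ is again a block-diagonal orthogonal projection.

The step replaces $G_P$ by $G_P-\Delta$, where $c^\top\Delta c=\|u^\top\Phi_Pc\|^2$. The eigenvalues of $G_P^{-1/2}\Delta G_P^{-1/2}$ lie in $[0,1)$, and their sum is
$$\sum_i\|u^\top E_i\|^2=u^\top M_Pu>1/\tau.$$
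Hence $\det G_P$ is multiplied by at most $e^{-1/\tau}$. Initially $\det G_P\le(\gamma^2+B^2)^m$ by Hadamard's inequality [15], and always $\det G_P\ge\gamma^{2m}$. This bounds the number of steps.

**Part 2.** Permuting the $Z_i$ permutes the $E_i$, and so leaves $M_P$ unchanged at every step.

**Part 3.** At termination, $M_P\preceq I/\tau$. Put $z=G_P^{1/2}c$, so that $\Phi_Pc=\sum_iz_iE_i$. For a unit vector $u$, the Cauchy–Schwarz inequality gives
$$\|u^\top\Phi_Pc\|^2\le\|z\|^2\,u^\top M_Pu\le c^\top G_Pc/\tau.$$

**Part 4.** Nonnegativity follows from $G_P\succeq\gamma^2I$. Let $\Pi$ project onto the sum of the column spaces of $PS_1,\dots,PS_m$. It has rank at most $ms$. Then
$$\sum_i\ell_i=\operatorname{tr}\big(G_P^{-1}\Phi_P^*\Phi_P\big)=\sum_i\|E_i\|^2=\operatorname{tr}(\Pi M_P)+\sum_i\|(I-\Pi)E_i\|^2.$$
The first term on the right is at most $ms/\tau$.

The second term is the squared Hilbert–Schmidt norm of the map $\Psi z=(I-\Pi)\Phi_PG_P^{-1/2}z$, which has operator norm at most one. Consider the subspace
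$$\mathcal Z=\Big\{z:\ \sum_i(G_P^{-1/2}z)_iL_i=0\Big\}.$$
It has codimension at most $r$, so $\mathcal Z^\perp$ contributes at most $r$. Since $(I-\Pi)PS_i=0$, every $z\in\mathcal Z$ satisfies
$$\Psi z=(I-\Pi)P\sum_i(G_P^{-1/2}z)_ie_i.$$
As $\|G_P^{-1/2}\|_{\rm op}\le1/\gamma$, the subspace $\mathcal Z$ contributes at most $\gamma^{-2}\sum_i\|e_i\|^2$.

**Part 5.** The minimum of $c^\top G_Pc$ subject to $c_i=1$ is
$$1/(G_P^{-1})_{ii}=\gamma^2/(1-\ell_i)\le2\gamma^2.$$
The minimizer has $\|c\|\ge1$. Therefore $\|\Phi_Pc\|^2=c^\top G_Pc-\gamma^2\|c\|^2\le\gamma^2$. ∎

### B.2 Proof of Lemma 1

Fix the current set $A'$. Draw a task $j$ uniformly from $A'$, independently of the anchors. Then $j$ and the anchors are $m=48r+1$ i.i.d. tasks, each with expected squared error at most $F/|A'|=\gamma^2/48$. By Lemma 6(4), their leverage scores have expected sum at most
$$\frac m{48}+r+\frac m{48}\le\frac m{16}.$$

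By Lemma 6(2), the scores are exchangeable. So the score of $j$ has mean at most $1/16$, and it exceeds $1/2$ with probability at most $1/8$. By Lemma 6(5), the expected fraction of uncovered tasks is at most $1/8$. By Markov's inequality, step 4 fails with probability at most $1/4$.

Each success at least halves $A'$, so at most $\log_2T+1\le\lambda$ successes are needed. Prune therefore aborts with probability at most $\lambda4^{-\lambda}$.

Suppose it does not abort. The $v_j$ span at most $48r\lambda$ dimensions. Since $\gamma^2\ge F/|A|$, Lemma 6(1) gives
$$\operatorname{rank}(I-P_j)\le48s\cdot49r\cdot\lambda.$$
Together with $\Theta\in\mathcal C(r,s)$, this shows that $\Theta-\widetilde\Theta\in\mathcal C(\rho,t)$.

Finally, $\widehat\theta_j-\widetilde\theta_j=P_j(\widehat\theta_j-v_j)$ has norm at most $\gamma$. Each success thus adds at most $|A'|\gamma^2=48F$ to $\|\widehat\Theta-\widetilde\Theta\|^2$. Hence
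$$\|\Theta-\widetilde\Theta\|\le\sqrt F+\sqrt{48\lambda F}\le8\sqrt{\lambda F}.\qquad∎$$

### B.3 Proof of Lemma 2

Write $Q=L+S$, where $k=\operatorname{rank}[L]\le\rho$ and $\operatorname{rank}S_j\le t$. If $k=0$, take $L'=0$. Otherwise, let $V$ have $k$ orthonormal columns spanning the row space of $[L]$, and denote its rows by $V_j$.

Put $m=\lceil8k\log(4k)\rceil$. Draw $j_1,\dots,j_m$ independently with probabilities $\pi_j=\|V_j\|^2/k$. Let $\Omega$ be the matrix whose $i$-th column is the $j_i$-th standard basis vector divided by $\sqrt{m\pi_{j_i}}$.

The matrix $V^\top\Omega\Omega^\top V$ has mean $I_k$ and is a sum of independent positive semidefinite terms of norm $k/m$. By Lemma 3, it dominates $I_k/2$ with probability at least $3/4$. Also $\mathbb E\|[Q]\Omega\|^2\le\|Q\|^2$, so $\|[Q]\Omega\|^2\le2\|Q\|^2$ with probability at least $1/2$. Fix $\Omega$ with both properties, and define
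$$\Gamma=\Omega(V^\top\Omega)^+V^\top,\qquad[L']=[Q]\Gamma,\qquad S'=Q-L',$$
where $^+$ denotes the pseudoinverse.

Then $\operatorname{rank}[L']\le k$, and
$$\|L'\|\le\|[Q]\Omega\|\,\|(V^\top\Omega)^+\|_{\rm op}\le2\|Q\|.$$
It follows that $\|S'\|\le3\|Q\|$.

Since $[L]=[L]VV^\top$ and $V^\top\Omega$ has full row rank, $[L]\Gamma=[L]$. Therefore $[S']=[S]-[S]\Gamma$. So each $S'_j$ is a linear combination of $S_j,S_{j_1},\dots,S_{j_m}$, and has rank at most $(m+1)t$. As $k\le\min\{\rho,T\}$, we have $m+1\le\rho\lambda$. ∎

### B.4 Proof of Proposition 1

We show by induction that $\|\widehat\Theta-\Theta\|^2\le F$ and $\|\widehat\theta_j\|\le B$ at the start of each iteration. Both hold initially.

Inside the loop, $F\ge F_*\ge|A|a^2$, so Lemma 1 applies. Suppose its conclusion holds, and put $Q=\Theta-\widetilde\Theta$. The decomposition from Lemma 2 satisfies
$$\|[L']\|_*\le\sqrt\rho\,\|L'\|\le16\sqrt{\rho\lambda F},\qquad\sum_j\|S'_j\|_*\le\sqrt{\bar t|A|}\,\|S'\|\le24\sqrt{\bar t|A|\lambda F}.$$
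Thus $Q\in\mathcal B(F)$.

Since $\widehat Q$ is the projection of $Q+W$ onto this convex set, $\langle Q+W-\widehat Q,\,Q-\widehat Q\rangle\le0$. By (5) and the duality of the nuclear and operator norms,
$$\|\widehat Q-Q\|^2\le\langle W,\widehat Q-Q\rangle\le32b\sqrt{\rho\lambda F}+48a\sqrt{\bar t|A|\lambda F}\le\sqrt{FF_*}.$$
The last step is the Cauchy–Schwarz inequality, with $32^2+48^2\le3400$. Projecting onto the ball of radius $B$ cannot increase the error, so the induction is complete.

Initially $F/F_*\le B^2/a^2\le e^\lambda$, and each iteration takes the square root of this ratio. So there are at most $\lambda$ iterations. A union bound over them finishes the proof. ∎

## C Proof of Theorem 1

Algorithm 3 uses at most $2\lceil\log_2(B/\sigma)\rceil(\log_2T+1)+1\le\lambda^2$ batches per task, so it has enough data. Every loop has polynomial length. Each batch is independent of the set $A$ and the estimates with which it is used. We may therefore apply Lemma 5 conditionally on the past, and we assume that all likely events hold.

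Consider a call to $\mathrm{Improve}(A,\nu)$ with $\nu\ge\sigma$, in which every task in $A$ has error at most $\nu$. Parts 1 and 3 of Lemma 5 give (5). Also $a\ge\sigma/\sqrt n$, so $\log(1+B^2/a^2)\le\lambda$. The conclusion of Proposition 1 is then likely, and the output has total squared error at most
$$\frac{C\nu^2}{N}\big(\lambda^4rD+\lambda^5r^2sw|A|\big). \tag{8}$$

We claim that whenever the outer loop condition is tested, every task in $\mathcal K$ has error at most $\nu$. This holds for $\nu=B$. Suppose it holds for some $\nu>20\sigma$.

In step 2 we have $|A|>T_0$. By the choice of $C_2$ and the assumption on $n$, the bound (8) is at most $\nu^2|A|/128$. So at least half of the candidates have error at most $\nu/8$. By Lemma 5(4), their mean squared residuals are at most
$$\tfrac32\big(\nu^2/64+\nu^2/400\big)<\nu^2/16,$$
and they are accepted. Conversely, every accepted candidate has squared error at most $\nu^2/8+\sigma^2\le\nu^2/4$. Rejected tasks keep their old estimates, so (8) applies again in the next pass.

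Each pass thus at least halves $A$, and step 2 ends with $|A|\le T_0$. The tasks that remain in $\mathcal K$ have error at most $\nu/2$. This proves the claim.

There are at most $\lambda$ values of $\nu$, so the number of abstentions is at most $\lambda T_0\le C\lambda^7rD/n$. When the outer loop ends, all tasks in $\mathcal K$ have error at most $20\sigma$. Applying (8) to the last call, with $N\ge n/(2\lambda^2)$, gives (6). ∎

## D Proof of Theorem 2

**The procedure.** Run PARE on the training tasks, keeping the last estimates of any tasks on which it abstains. All estimates have norm at most $B$. Put $h=\lceil16\mu r\lambda\rceil$ and $t_0=(h+1)s$.

Draw anchors $j_1,\dots,j_h$ independently and uniformly from $[T]$. Peel their estimates with ridge $\varepsilon$ and level $256t_0$, and call the result $P$. Let $\mathbb V\subseteq P\mathbb M$ be spanned by the left singular vectors of $\Phi_P$ whose singular values are at least $\varepsilon$. Define the orthogonal sum
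$$\mathbb F=(I-P)\mathbb M\oplus\mathbb V.$$

Start from $f=S=0$, and repeat the following $\lambda$ times. Form the proxy $Y$ from the estimate $f+S$ and a fresh batch of $\lfloor n/\lambda\rfloor$ target samples. Then replace $(f,S)$ by
$$f^+=\Pi_{\mathbb F}(Y-S),\qquad S^+=\text{the rank-}t_0\text{ truncation of the blockwise SVD of }P(Y-f).$$
Return $\widehat\theta_0=f+S$.

We condition on the conclusion of Theorem 1 and write $e_j=\widehat\theta_j-\theta_j$.

**Step 1: the anchors represent the target.** By (7), $L_0$ lies in the span of $L_1,\dots,L_T$. Choose linear coordinates on this span such that the coordinate vectors $z_j$ of the $L_j$ satisfy $T^{-1}\sum_{j=1}^Tz_jz_j^\top=I$. Then (7) says that $\|z_j\|^2\le\mu r$ for $0\le j\le T$.

Call $j$ *good* if $j\in\mathcal K$ and $\|e_j\|^2\le4\mu r\varepsilon^2$. The assumption on $nT$ ensures that at most $T/(4\mu r)$ tasks lie outside $\mathcal K$. By (6), at most $T/(4\mu r)$ further tasks are not good. Hence
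$$\frac1T\sum_{j\text{ good}}z_jz_j^\top\succeq\frac12I.$$
By the two parts of Lemma 3, it is likely that
$$\sum_{i:\,j_i\text{ good}}z_{j_i}z_{j_i}^\top\succeq\frac h4I,\qquad\sum_{i:\,j_i\text{ good}}\|e_{j_i}\|^2\le6h\varepsilon^2.$$
So $L_0=\sum_ic_iL_{j_i}$ for some $c$ supported on the good anchors, with $\|c\|^2\le4\mu r/h\le1$. Consequently,
$$\theta_0=\sum_ic_i\widehat\theta_{j_i}+S^\circ-\sum_ic_ie_{j_i},\qquad S^\circ=S_0-\sum_ic_iS_{j_i}.$$
Here $\operatorname{rank}S^\circ\le t_0$ and $\|\sum_ic_ie_{j_i}\|\le5\sqrt{\mu r}\,\varepsilon$.

Define $f^\star=(I-P)\theta_0+\Pi_{\mathbb V}\Phi_Pc\in\mathbb F$ and $S^\star=PS^\circ$. By the definition of $\mathbb V$, we have $\|\Phi_Pc-\Pi_{\mathbb V}\Phi_Pc\|\le\varepsilon$. Therefore
$$\theta_0=f^\star+S^\star+E,\qquad\|E\|\le6\sqrt{\mu r}\,\varepsilon.$$

**Step 2: the two parts are nearly orthogonal.** Every $v\in\mathbb V$ equals $\Phi_Pc'$ for some $c'$ with $\varepsilon\|c'\|\le\|v\|$. By Lemma 6(3), $\|v\|_{\rm op}^2\le2\|v\|^2/(256t_0)$. So for every $Z$ of rank at most $2t_0$,
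$$|\langle v,Z\rangle|\le\|v\|_{\rm op}\sqrt{2t_0}\,\|Z\|\le\tfrac18\|v\|\,\|Z\|. \tag{9}$$

Each peeled direction adds at most $w$ dimensions to $(I-P)\mathbb M$. Since $\varepsilon\ge\sigma/\sqrt n$, Lemma 6(1) gives $\dim\mathbb F\le h+256t_0h\lambda w\le C\lambda h^2sw$.

**Step 3: contraction.** Throughout the iteration, $f\in\mathbb F$, $S=PS$ and $\operatorname{rank}S\le t_0$. We have
$$f^+-f^\star=\Pi_{\mathbb V}(S^\star-S)+\Pi_{\mathbb F}(E+W).$$
By (9),
$$\|f^+-f^\star\|\le\tfrac18\|S-S^\star\|+\|E\|+\|\Pi_{\mathbb F}W\|.$$

Next, $P(Y-f)=S^\star+R$, where $R=P(f^\star-f)+P(E+W)$ and $P(f^\star-f)\in\mathbb V$. Since $S^+$ is a best rank-$t_0$ approximation, $\|S^+-S^\star\|^2\le2\langle R,S^+-S^\star\rangle$. By (9) again,
$$\|S^+-S^\star\|\le\tfrac14\|f-f^\star\|+2\|E\|+2\sqrt{2t_0}\,\|W\|_{\rm op}.$$

Put $x=\|f-f^\star\|+\|S-S^\star\|$, and let $x^+$ be its value after the update. Apply parts 1 and 2 of Lemma 5 with $\nu=x+\|E\|+\sigma$. This gives
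$$x^+\le\tfrac14x+3\|E\|+\zeta\,(x+\|E\|+\sigma),\qquad\zeta^2=C\lambda^5\mu^2r^2sw/n.$$
The assumption on $n$ ensures that $\zeta\le1/4$. Thus $x^+\le x/2+4\|E\|+\zeta\sigma$.

We have $\|f^\star\|\le(1+\sqrt h)B$ and $\|S^\star\|\le B+\|f^\star\|+\|E\|$. So initially $x\le5\sqrt hB+\|E\|$. Since $h\le n$, (2) gives $2^{-\lambda}\cdot5\sqrt hB\le\varepsilon$. After $\lambda$ iterations,
$$\|\widehat\theta_0-\theta_0\|\le x+\|E\|\le\varepsilon+10\|E\|+2\zeta\sigma\le C\big(\sqrt{\mu r}\,\varepsilon+\zeta\sigma\big).$$
Squaring and substituting (6) gives the stated bound.

For the last assertion, run PARE on half of each task's samples. Then treat each training task as a target, using its other half, and take a union bound. ∎

## E Proof of Theorem 3

We start with two facts about a single regression problem. It has at most $N$ samples, and its parameter $\theta$ lies in a known $d$-dimensional subspace.

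**Fact 1.** *If $N\le d/2$ and $\theta$ is uniform on the sphere of radius $B$, then every estimator has error at least $B/2$ with probability at least $1/6$.*

Condition on the covariates. Let $\theta_\perp$ be the component of $\theta$ in the kernel of the design within the subspace. This kernel has dimension at least $d/2$, so $\mathbb E\|\theta_\perp\|^2\ge B^2/2$. As $\|\theta_\perp\|\le B$, it follows that $\mathbb P(\|\theta_\perp\|\ge B/2)\ge1/3$.

Changing the sign of $\theta_\perp$ preserves both the prior and the data. Any estimate is at distance at least $\|\theta_\perp\|$ from one of the two resulting parameters. This proves Fact 1.

**Fact 2.** *If $\theta$ is uniform on the ball of radius $\beta=\sigma\sqrt{d/N}$, then every estimator has error at least $e^{-5}\beta$ with probability at least $3/4$.*

The mutual information $\mathcal I$ between $\theta$ and the data is at most the average Kullback–Leibler divergence to the law of the data under $\theta=0$ [16]. So $\mathcal I\le N\beta^2/(2\sigma^2)=d/2$.

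For a uniform prior on a $d$-dimensional ball of radius $\beta$, the continuum Fano inequality [13] states that
$$\mathbb P\big(\|\widehat\theta-\theta\|<\eta\big)\le\frac{\mathcal I+\log2}{d\log(\beta/\eta)}\qquad\text{for }0<\eta<\beta.$$
With $\eta=e^{-5}\beta$, the right side is below $1/4$. This proves Fact 2.

In each construction below, the tasks are divided into groups with independent parameters. The data of other groups then act only as independent randomness, so the two facts apply to each group. A lower bound on average over the prior implies the same bound for some $\Theta$ in its support.

**Part (a).** Form $r$ groups of $\lfloor D/(2n)\rfloor\ge D/(4n)$ tasks each, stopping early if the tasks run out. Give each group a common parameter, uniform on the sphere of radius $B$ in $\mathbb M$. Give all other tasks the parameter zero. Then $\Theta\in\mathcal C(r,s)$, and each group has at most $D/2$ samples. Apply Fact 1.

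**Part (b).** Let the blocks be $p\times q$, and assume by symmetry that $q\ge p$. The elements of $\mathbb M$ supported on $s$ fixed rows form a subspace $\mathbb S$ of dimension $sq\in[sw/2,sw]$. All of them have rank at most $s$. Draw the $\theta_j$ independently and uniformly from the sphere of radius $B$ in $\mathbb S$, and apply Fact 1.

**Part (c).** We use one of two priors.

- Draw the $\theta_j$ independently in $\mathbb S$, and apply Fact 2 with $d=sq$ and $N=n$. Each task has squared error at least $c\sigma^2sw/n$ with probability at least $3/4$.
- Split the tasks into $r$ groups of size at most $\lceil T/r\rceil$, and give each group a common parameter in $\mathbb M$. Apply Fact 2 with $d=D$ and $N=n\lceil T/r\rceil\le2nT/r$. Each task has squared error at least $c\sigma^2rD/(nT)$ with probability at least $3/4$.

In both cases $d\le N$, so $\beta\le\sigma\le B$ and the prior is admissible. Choosing the prior with the larger bound completes the proof. ∎
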